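# Efficient √T-Regret for Contextual Dueling and Multi-Dueling Bandits with Concave Preferences and Offline Regression Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference models are usually fitted by offline regression. The existing reduction from contextual dueling bandits to offline regression needs either unbeaten best responses or a score that is linear in the action. We remove both restrictions and allow comparisons among any number $k\ge2$ of actions. Actions lie in a convex body in $\mathbb R^d$, and the only structural assumption is that an action's expected outcome is concave when its opponents are held fixed. This permits cyclic and nonsmooth preferences, and it covers every preference matrix, choice model and ranking model on finitely many arms. For i.i.d. contexts and a finite realizable class $\mathcal F$, our algorithm has best-response regret $\tilde O(k^2d^3\sqrt{T\log|\mathcal F|})$ with $\tilde O(k^2d^2)$ least-squares calls. Any other offline oracle can be substituted, with a bound governed by its error rate. Each round takes polynomial time, given projections onto the action set and evaluations of the fitted models. With an online oracle, the same method handles adversarial contexts.

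## 1 Introduction

In a contextual dueling bandit, a learner sees a context, proposes two actions and observes which one is preferred. Dudík et al. [3] formulated the problem without transitivity, because the preferences of a population can contain cycles. The goal is then to play distributions that no challenger beats by much. For $K$ arms, Saha and Krishnamurthy [13] obtained optimal *best-response regret* from an online regression oracle.

Saha and Schapire [14] asked for two further properties that applications need: offline regression in place of online regression, and continuous actions. Their results have three restrictions. **(1)** With $K$ arms, they assume *idempotent best responses* (IBR): a best response must itself be unbeaten. This excludes rock-paper-scissors. **(2)** With continuous actions, they assume a Bradley–Terry model whose score is linear in the action. **(3)** Comparisons are pairwise, and multiset and ranking feedback are left open.

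| Reference | Actions | Preferences | Oracle (calls) | Regret, up to logarithms |
|---|---|---|---|---|
| [13] | $K$ arms | pairwise, arbitrary | online ($T$) | $\sqrt{KT\log\lvert\mathcal F\rvert}$ |
| [14] | $K$ arms | pairwise, IBR | offline ($\log T$) | $K\sqrt{T\log\lvert\mathcal F\rvert}$ |
| [14] | subset of $\mathbb R^d$ | pairwise, linear score | offline ($\log T$) | $\sqrt{dT\log\lvert\mathcal F\rvert}$ |
| Corollary 9 | convex body in $\mathbb R^d$ | $k$-way, concave | offline ($\tilde O(k^2d^2)$) | $k^2d^3\sqrt{T\log\lvert\mathcal F\rvert}$ |

Table 1: Regression-based algorithms for contextual preference feedback, for a finite realizable class $\mathcal F$.

Other work does not fill this gap. Continuous dueling bandits have been studied without contexts and with an underlying score [18, 8, 11, 15]. Per-round equilibrium gaps of order $t^{-1/2}$ were recently obtained for a single zero-sum matrix game with observed actions [7, 19]. The generic conversion of offline oracles into online ones [5] is not computationally efficient.

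The efficient offline reductions [16, 17, 12] rely on coverage: the data must determine the value of every competitive action. Concave functions resist this, since one can be changed on any of exponentially many small caps of a ball and nowhere else. This leaves the question: *can offline regression alone give $\mathrm{poly}(d)\sqrt T$ regret, efficiently, for nonlinear and non-transitive preferences over continuous actions?*

### 1.1 Contributions

**(1) Warm-Up: Exploring with Untrusted Estimates.** For one context, we give a procedure that explores using arbitrary estimates of the preferences. Every distribution it proposes has best-response gap at most $11\varepsilon+\tilde O(d^2)\,\mathrm{Err}/\varepsilon$. Here $\varepsilon$ is a chosen accuracy, and $\mathrm{Err}$ is the total squared error of the estimates on the distributions proposed so far. The procedure is not told $\mathrm{Err}$ (Theorem 2).

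**(2) Main Result: Offline Oracles.** Replaying this procedure on each new context answers the question.

**Theorem 1 (Main result, informal).** *Suppose that contexts are i.i.d., and that the expected outcome is concave in the evaluated action and belongs to a finite class $\mathcal F$. With high probability, Algorithm 2 has best-response regret $\tilde O(k^2d^3\sqrt{T\log|\mathcal F|})$. It makes $\tilde O(k^2d^2)$ least-squares calls, and polynomially many arithmetic operations, projections and model evaluations.*

**(3) Adversarial Contexts.** An online oracle with cumulative error $\mathcal E_{\rm on}$ gives regret $\tilde O(kd^2\sqrt{T\mathcal E_{\rm on}})$ under the same concavity assumption (Theorem 10).

The rate $\sqrt T$ is unavoidable already for two arms. We do not claim that the powers of $d$ and $k$ are optimal. On the two classes treated in [14], that paper's bounds are smaller and use fewer oracle calls.

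## 2 Problem Setup

**Notation.** We write $|a|$ for the Euclidean norm, $\|a\|_H^2=a^\top Ha$, and $\mathbb B$ for the unit ball. The mass of a measure $m$ is $|m|$. A *slate* is a tuple $b=(b_1,\dots,b_k)$, and $b_{-1}=(b_2,\dots,b_k)$. A measure on slates is *exchangeable* if it is invariant under permuting positions. All functions are measurable. The notation $\tilde O$ hides powers of $\log(dkT/(r\delta))$, where $\delta$ is the failure probability.

**Setting.** The action set $\mathcal K$ is compact and convex, with $r\mathbb B\subseteq\mathcal K\subseteq\mathbb B$. The horizon $T\ge2$ is known. In round $t$ the learner sees a context $x_t$, chooses an exchangeable distribution $\pi_t(x_t)$ on $\mathcal K^k$, and draws a slate $b$ from it. Exchangeability means that the slate is shown in random order.

The learner then observes an outcome $o_t\in[0,1]$ for the first item, such as whether it was chosen or its normalized rank. Given $(x_t,b)$, the outcome has a fixed law with mean $u^\star(x_t,b)$. Except in Theorem 10, contexts are i.i.d. with law $\mathcal D$.

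**Assumption 1 (Concavity).** *For all $x$ and $b_{-1}$, the map $a\mapsto u^\star(x,a,b_{-1})$ is concave on $\mathcal K$.*

**Objective: Best-Response Regret.** For a function $u$ and a finite measure $m$ on slates, the gain from swapping in a challenger $a$, and the best such gain, are

$$D_u(a,m)=\int\big[u(a,b_{-1})-u(b)\big]\,dm(b),\qquad \mathrm{gap}_u(m)=\sup_{a\in\mathcal K}\,[D_u(a,m)]_+ .$$

The gap is subadditive and positively homogeneous in $m$. The regret is

$$\text{BR-Reg}_T=\sum_{t=1}^T\mathbf E_{x\sim\mathcal D}\big[\mathrm{gap}_{u^\star(x,\cdot)}(\pi_t(x))\big].$$

The setting includes the following cases.

- *Duels.* Let $k=2$ and $u^\star=(1+f)/2$, with $f$ skew-symmetric and concave in its first argument. Our regret is half the best-response regret of [13, 14].
- *Arbitrary preferences on $K$ arms.* Let $\mathcal K$ be the simplex, centered and scaled in $\mathbb R^{K-1}$, and play a point by sampling an arm from it. Then $u^\star$ is multilinear, so Assumption 1 holds for every choice or ranking model.
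- *Symmetric concave games.* Outcomes need not sum to a constant. If $u^\star$ is the payoff of a symmetric $k$-player game, an exchangeable distribution with gap $\varepsilon$ is an $\varepsilon$-coarse correlated equilibrium.

## 3 A Primer on Regression Oracles

Both kinds of oracle return functions with values in $[0,1]$. These need not be concave.

**Assumption 2 (Offline oracle).** *Given $n$ i.i.d. observations collected with a fixed policy $\pi$, `OffReg` returns $\hat u$ such that, with probability at least $1-\delta$,*

$$\mathbf E_{x\sim\mathcal D,\ b\sim\pi(x)}\big(\hat u(x,b)-u^\star(x,b)\big)^2\le\mathcal E_{\rm off}(\delta,n).$$

*The bound is known, nonincreasing in $n$, and at least $1/n$.*

If $u^\star$ lies in a finite class $\mathcal F$, least squares has $\mathcal E_{\rm off}(\delta,n)=O(\log(|\mathcal F|/\delta)/n)$; see [16].

**Assumption 3 (Online oracle).** *Before each slate is chosen, `OnReg` returns $\hat u_t$. With probability at least $1-\delta$, for a known $\mathcal E_{\rm on}\ge1$,*

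$$\sum_{t\le T}\mathbf E_{b\sim\pi_t(x_t)}\big(\hat u_t(x_t,b)-u^\star(x_t,b)\big)^2\le\mathcal E_{\rm on}.$$

## 4 Warm-Up: One Context with Untrusted Estimates

An offline oracle is accurate only on average over contexts. Its error at a particular context is unknown and may be large. We therefore first study the following protocol.

A procedure issues *probes* $\mu_1,\mu_2,\dots$, which are exchangeable measures on $\mathcal K^k$ of mass at most one. After $\mu_\tau$ it receives an arbitrary *response* $\hat u_\tau:\mathcal K^k\to[0,1]$. It finally outputs an exchangeable distribution. At any moment, let

$$\mathrm{Err}_u=\sum_\tau\int(\hat u_\tau-u)^2\,d\mu_\tau,$$

where the sum is over the responses received so far.

**`Hedged-Newton`: Key Algorithmic Ideas.** Consider the cyclic preference $f(a,b)\propto\det(a-a^\star,b-a^\star)$ on a disc. Duels near the winner $a^\star$ carry almost no signal. Distant actions are informative but easy to exploit, so they must be mixed to make their weaknesses cancel. The procedure builds such mixtures in four ways.

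1. It grows one measure $m$ and uses a rescaling of $m$ as every probe. Each estimate is used to at most double the mass added on the current exploration region.
2. It adds slightly tilted Gaussians that form an approximate equilibrium of the estimated game. A quadratic upper model of $D(\cdot,m)$ makes progress whenever the estimate shows slope or curvature.
3. It keeps several such models, called *levels*, explored with geometrically decreasing weights. A level with smaller weight proves a weaker bound but tolerates more error.
4. A Condorcet winner need not exist, so a model may sink or drift away. If that model is reliable, either event exhibits a measure that no challenger beats.

Gaussian exploration with quadratic surrogates comes from convex bandits [10, 4]. So do focus regions and restarts under negative regret [2, 4], and exploration at several scales [9]. The level weights are in the spirit of inverse gap weighting [1]. What we add is a way to couple the levels through one measure and one local equilibrium, so that every probe is certified at every error size.

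**Parameters.** For $\varepsilon\in(0,1/2]$ and a positive integer $\ell$, set

$$\Lambda=2^{15}d\ell^3,\quad A=\frac{\Lambda^2}{256},\quad \sigma=\frac1{2k\ell},\quad N=5k^2\ell^2A,\quad J=N\ell,\quad B=\frac{4A^2}{d^2\ell^4},$$

$$M=\frac A\varepsilon,\qquad G=\frac{2^{11}(BJ\Lambda)^3}{\varepsilon^9r^4},\qquad \eta=\frac1{20NG\Lambda}.$$

We require

$$2^\ell\ge100\,NG\Lambda M. \tag{1}$$

The right side is polynomial in $\ell,d,k,1/\varepsilon,1/r$, so some $\ell=O(\log(dk/(\varepsilon r)))$ works. The same $\ell$ works for every larger $\varepsilon$. Note that $J=O(k^2d^2\ell^9)$ and $B=O(d^2\ell^8)$.

The levels are $j=0,\dots,\ell-1$, with weights $w_j\propto2^{-j}$ summing to one. Throughout, $Y\sim\mathcal N(0,I_d)$, and $\mathrm{clip}$ truncates a number to $[-\ell,\ell]$.

**Definition 1 (Moments and surrogate).** *For $g:\mathbb R^d\to\mathbb R$, let $\chi(g)=(v,s,C)$, where*

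$$v=\mathbf E\,g(Y),\qquad s=\mathbf E[g(Y)Y],\qquad C=\mathbf E[g(Y)(I-YY^\top)].$$

*For any triple $\chi=(v,s,C)$, let $|\chi|^2=v^2+|s|^2+\|C\|_F^2$ and*

$$q_\chi(y)=v+2\,\mathrm{tr}\,C+\langle s,y\rangle-\frac{y^\top Cy}{2\ell\Lambda}.$$

Level $j$ stores a quadratic, always written as $U_j(a)=\alpha_j-\|a-c_j\|^2_{H_j}$. The procedure runs in stages. A superscript $i$ denotes a value at the start of stage $i$.

**Definition 2 (Tilted designs).** *In stage $i$, let $a_j(y)=c_j^i+(H_j^i)^{-1/2}y$. For $\theta=(\theta_j)\in\mathbb B^\ell$, the distribution $p_\theta$ picks level $j$ with probability $w_j$, draws $y$ with density $1+\sigma\,\mathrm{clip}\langle\theta_j,y\rangle$ relative to $\mathcal N(0,I_d)$, and returns $a_j(y)$.*

These densities lie within $1\pm\frac1{2k}$. Hence every mixture $P$ of the distributions $p_\theta^{\otimes k}$ is exchangeable and satisfies

$$\tfrac12\,p_0^{\otimes k}\le P\le2\,p_0^{\otimes k}. \tag{2}$$

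The subroutine `Local-Solver`, constructed in Lemma 4, returns such a mixture and triples $\hat\chi_j=(\hat v_j,\hat s_j,\hat C_j)$.

---
**Algorithm 1** `Hedged-Newton`

Initialize $m\leftarrow0$ and $U_j(a)\leftarrow1-|a|^2$ for every $j$. For stages $i=1,2,\dots$:

1. *(Seed step.)* Set $m\leftarrow m+\eta\,p_0^{\otimes k}$ and $W\leftarrow0$.
2. For $n=1,2,\dots$, while $W<\sigma^2$:
   - If $n\in\{1,2,4,\dots\}$, issue the probe $m/M$, receive $\hat h$, and set $(P,(\hat\chi_j))\leftarrow$ `Local-Solver`$(\hat h)$.
   - *(Step.)* Set $m\leftarrow m+\eta P$, and $U_j\leftarrow U_j+\eta w_j\,q_{\hat\chi_j}\circ a_j^{-1}$ for every $j$.
   - Set $W\leftarrow W+\eta\sum_jw_j(\sigma|\hat s_j|+\mathrm{tr}\,\hat C_j)$.
   - If $\|c_j-c_j^{i'}\|_{H_j^{i'}}>\Lambda/4$ for some $j$ and $i'\le i$, output $(m+m^{i'})/|m+m^{i'}|$ and stop.
   - If $|m|\ge M/2$, or some $\alpha_j\le-A/(4\ell)$, or some $\|H_j\|_{\rm op}>4^\ell$, output $m/|m|$ and stop.
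---

**Enforcing the constraint.** The measures in Algorithm 1 live on $(\mathbb R^d)^k$. Let $\mathcal K'=(1-\varepsilon)\mathcal K$, let $\varphi$ be the distance to $\mathcal K'$, and let $\Pi$ project each item of a slate onto $\mathcal K'$. Every probe and the output are pushed forward by $\Pi$ before release. A response $\hat u$ enters the algorithm as

$$\hat h(b)=\hat u(\Pi b)-\tfrac G2\,\varphi(b_1).$$

### 4.1 Performance Guarantee of Algorithm 1

**Theorem 2.** *`Hedged-Newton` issues at most $J$ probes. For arbitrary responses, the following holds with probability at least $1-\varepsilon$ over its internal randomness. For every $u:\mathcal K^k\to[0,1]$ that is concave in its first argument, each probe and the output have, when released,*

$$\mathrm{gap}_u\le11\varepsilon+4B\,\mathrm{Err}_u/\varepsilon .$$

*The procedure uses $\mathrm{poly}(d,k,1/\varepsilon,1/r)$ real arithmetic operations, random draws, projections onto $\mathcal K$ and evaluations of responses.*

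## 5 Analysis of `Hedged-Newton`: Proof of Theorem 2

We first analyze the measures before projection. Call $h:(\mathbb R^d)^k\to\mathbb R$ *admissible* if it is concave and $G$-Lipschitz in $b_1$ and $|h(b)|\le G(1+|b_1|)$. Each $\hat h$ obeys the same growth bound. Define $\mathrm{Gap}_h(m)=\sup_{a\in\mathbb B}[D_h(a,m)]_+$. Let $\mathrm{Err}_h$ be the sum of the squared errors of the functions $\hat h$ under the unprojected probes.

Lemmas 3–6 are proved in Appendix A.

### 5.1 One Step: Upper Models and the Local Equilibrium

Write $\mathrm{Tan}_zq$ for the tangent plane of $q$ at $z$. Tangent planes of the surrogate at nearby points are upper bounds on all of $\mathbb R^d$, up to an error term.

**Lemma 3 (Surrogate).** *(a) $|\chi(g)|^2\le2\,\mathbf E\,g(Y)^2$.*

*(b) Let $g$ be concave and $G$-Lipschitz. Then its matrix $C$ is positive semidefinite. For every triple $\hat\chi$ with $\hat C\succeq0$, every $|y_0|\le\Lambda$ and every $y\in\mathbb R^d$,*

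$$g(y)\le\mathrm{Tan}_{y_0}q_{\hat\chi}(y)+\big(2|\hat\chi-\chi(g)|+1/M\big)(\Lambda+|y|).$$

**Lemma 4 (`Local-Solver`).** *In polynomial time, one can compute a finite mixture $P$ of the $p_\theta^{\otimes k}$ and triples that always satisfy*

$$\hat C_j\succeq0,\qquad|\hat\chi_j|\le10G\Lambda,\qquad\sum_jw_j\big(\hat v_j+\sigma|\hat s_j|\big)\le0. \tag{3}$$

*With probability at least $1-\varepsilon/J$, for every admissible $h$ and every $j$, the function $g_j(y)=D_h(a_j(y),P)$ satisfies*

$$|\hat\chi_j-\chi(g_j)|\le4w_j^{-1/2}\,\|\hat h-h\|_{L^2(p_0^{\otimes k})}+1/M. \tag{4}$$

### 5.2 The Potential and the Certificates

The next lemma uses only (3), so it holds however wrong the responses are.

**Lemma 5 (Bookkeeping).** *There are at most $N$ stages and $J$ probes. Each $H_j$ is nondecreasing in the semidefinite order. At all times $|m|\le M$, $\alpha_j\le A$, and $\|c_j-c_j^i\|_{H_j^i}\le\Lambda/2$ for every stage $i$ begun so far.*

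From now on assume that (4) holds at every call, which has probability at least $1-\varepsilon$. Fix an admissible $h$.

**Definition 3 (Reliable level).** *Level $j$ is reliable at a given moment if $w_jM|m|\,\mathrm{Err}_h\le d^2\ell^4$.*

A reliable level was also reliable at every earlier moment. If level $0$ is reliable, all levels are.

**Lemma 6 (Certificate).** *If level $j$ is reliable, then $\|H_j\|_{\rm op}\le4^\ell$, and for all $a\in\mathbb B$,*

$$w_jD_h(a,m)\le\alpha_j+\frac A{4\ell}, \tag{5}$$

$$w_jD_h(a,m)\le3A-\frac\Lambda9\|a-c_j\|_{H_j}. \tag{6}$$

### 5.3 Combining the Levels

**Lemma 7.** *Each unprojected probe and the unprojected output have $\mathrm{Gap}_h\le8\varepsilon+2B\,\mathrm{Err}_h/\varepsilon$.*

*Proof.* **Case 1: level $0$ is not reliable.** Let $m'$ be the current value of $m$ or any earlier one. We claim that

$$\mathrm{Gap}_h(m')\le\frac{4AM|m|\,\mathrm{Err}_h}{d^2\ell^4}=|m|\,\frac{B\,\mathrm{Err}_h}{\varepsilon}. \tag{7}$$

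Suppose that some level is reliable, and let $j$ be the first. By (5) and Lemma 5, $\mathrm{Gap}_h(m')\le2A/w_j=4A/w_{j-1}$. Level $j-1$ is not reliable, so (7) follows.

If no level is reliable, the right side of (7) exceeds $4A/w_{\ell-1}\ge2^\ell$. On the other hand, the Lipschitz bound gives $\mathrm{Gap}_h(m')\le G\int(1+|b_1|)\,dm'$. This is at most $4G\Lambda M\le2^\ell$, by (9) in Appendix A and (1).

A probe divides $m$ by $M\ge|m|$. The output divides a sum of at most two such measures $m'$ by at least $|m|$. So (7) proves the lemma in this case.

**Case 2: every level is reliable.** Since $w_0\ge1/2$, (5) gives $\mathrm{Gap}_h(m)\le4A$. A probe therefore has gap at most $4\varepsilon$. For the output, consider the reason for stopping.

- If $|m|\ge M/2$, the gap is at most $8\varepsilon$.
- If $\alpha_j\le-A/(4\ell)$, the gap is zero by (5).
- The test on $\|H_j\|_{\rm op}$ cannot fire, by Lemma 6.
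- If the center drifted from $c_j^{i'}$, apply (6) now and at the start of stage $i'$. Since $H_j\succeq H_j^{i'}$, the triangle inequality gives $w_jD_h(a,m+m^{i'})\le6A-\Lambda^2/36<0$. Again the gap is zero. ∎

Theorem 2 follows by applying Lemma 7 to a penalized extension of $u$; see Appendix A.5.

## 6 Main Algorithm: Contextual Preferences with Offline Oracles

**`Replay-Newton`: Key Algorithmic Ideas.** Each probe is given one epoch of data and one regression. When a context arrives, the learner reruns `Hedged-Newton` from the beginning, answering its probes with the stored regressors evaluated at that context. Reconstructing a counterfactual history for each context is an idea of Xu and Zeevi [17]. The policy is fixed within an epoch, so the oracle receives i.i.d. data, as in [16, 14].

Choose $\ell$ to satisfy (1) at $\varepsilon=1/T$. This fixes $J$ and $B$.

---
**Algorithm 2** `Replay-Newton`

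Let $\pi^{(0)}(x)$ be the point mass at $(0,\dots,0)$. For phases $i=1,2,\dots$, until $T$ rounds have been played:

1. Set $\mathcal E_i=\mathcal E_{\rm off}(\delta/T,2^i)$ and $\varepsilon_i=\min\{1/2,\sqrt{BJ\mathcal E_i}\}$.
2. For epochs $\tau=1,\dots,J$:
   - For $2^i$ rounds, observe $x$ and run `Hedged-Newton` with accuracy $\varepsilon_i$, fresh randomness and responses $\hat u_{i,1}(x,\cdot),\dots,\hat u_{i,\tau-1}(x,\cdot)$. Let $\mu_\tau$ be its $\tau$-th probe, or $0$ if it stops earlier. Draw the slate from $\mu_\tau+(1-|\mu_\tau|)\,\pi^{(i-1)}(x)$.
   - Obtain $\hat u_{i,\tau}$ from `OffReg` on this epoch's data.
3. Define $\pi^{(i)}(x)$ as the law of a slate drawn from the output of a complete run with responses $\hat u_{i,1}(x,\cdot),\dots,\hat u_{i,J}(x,\cdot)$.
---

### 6.1 Performance Guarantees of Algorithm 2

**Theorem 8 (Offline oracles).** *Under Assumptions 1 and 2, with i.i.d. contexts, the following holds with probability at least $1-\delta$. In every round $t$ with $2J<t\le T$,*

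$$\mathbf E_{x\sim\mathcal D}\big[\mathrm{gap}_{u^\star(x,\cdot)}(\pi_t(x))\big]\le32\sqrt{BJ\,\mathcal E_{\rm off}\big(\delta/T,\lceil t/(4J)\rceil\big)}.$$

*Here $J=\tilde O(k^2d^2)$ and $B=\tilde O(d^2)$. The algorithm makes $O(J\log T)$ oracle calls. Each round uses $\mathrm{poly}(d,k,T,1/r)$ operations of the kinds listed in Theorem 2.*

The first $2J$ rounds cost at most $2J$. Summing over the others gives the regret bounds.

**Corollary 9.** *In the setting of Theorem 8:*

- *If $\mathcal E_{\rm off}(\delta/T,n)\le C_{\mathcal F}/n$, then $\text{BR-Reg}_T\le2J+128J\sqrt{BC_{\mathcal F}T}$. For least squares over a finite class containing $u^\star$, this is $\tilde O(k^2d^3\sqrt{T\log|\mathcal F|})$.*
- *If $\mathcal E_{\rm off}(\delta/T,n)=\tilde O(n^{-2/(2+p)})$ for some $p>0$, then $\text{BR-Reg}_T=\tilde O(k^2d^3\,T^{(1+p)/(2+p)})$.*

**Remark (Bradley–Terry with concave scores).** The proof uses outcomes only through Assumption 2. Suppose that duels follow the logistic model with a concave score $\rho(x,\cdot)$ whose range has length at most $S$. Set $u^\star=\frac12+\frac{\rho(x,b_1)-\rho(x,b_2)}{2S}$. Clipping an estimated win probability and inverting the link estimates $u^\star$, with error multiplied by at most $2e^S/S$. So Corollary 9 also bounds the score regret of [14, Objective 2], for concave scores on $\mathcal K$, with an extra factor $O(e^S)$.

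**Theorem 10 (Adversarial contexts).** *Under Assumptions 1 and 3, for arbitrary contexts, there is an algorithm with the same per-round cost such that, with probability at least $1-\delta$,*

$$\sum_{t\le T}\mathrm{gap}_{u^\star(x_t,\cdot)}(\pi_t(x_t))\le32\sqrt{BJ\,T\mathcal E_{\rm on}}=\tilde O\big(kd^2\sqrt{T\mathcal E_{\rm on}}\big).$$

Both theorems are proved in Appendix B.

## 7 Perspectives

Concavity in one argument is enough to reduce contextual preference learning to offline regression, with polynomial overhead in the dimension and the slate size. No score, transitivity, Condorcet winner or zero-sum structure is needed.

**Future Work.** The best powers of $d$ and $k$ are not determined here. The running time is a large polynomial and the constants are not tuned, so a practical implementation needs more work. Trajectory-level preferences in reinforcement learning are a natural next target.

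# Supplementary Material

## A Appendix for Section 5

We use two elementary estimates. First, a standard normal $Z$ satisfies $\mathbf E(|Z|-\ell)_+^2\le e^{-\ell^2/2}\le4^{-\ell}$. So for $|e|\le1$,

$$\big\|\langle e,Y\rangle-\mathrm{clip}\langle e,Y\rangle\big\|_{L^2}\le2^{-\ell}. \tag{8}$$

Second, every stage starts with $H_j^i\succeq I$ and $|c_j^i|\le\Lambda/4$, the latter because the drift test against stage 1 has not fired. Thus $\big\|1+|a_j(Y)|\big\|_{L^3}\le2\Lambda$. By (2), every mixture $P$ of tilted designs satisfies

$$\int(1+|b_1|)\,dP\le4\Lambda,\qquad\int|b_1|^3\,dP\le16\Lambda^3. \tag{9}$$

Consequently, if $|h(b)|\le G(1+|b_1|)$, then $g_j(y)=D_h(a_j(y),P)$ has $\|g_j(Y)\|_{L^2}\le6G\Lambda$. Lemma 3(a) then gives $|\chi(g_j)|\le9G\Lambda$.

### A.1 Proof of Lemma 3

Part (a) is Bessel's inequality for the orthonormal functions $1$, $y_i$, $(y_i^2-1)/\sqrt2$ and $y_iy_{i'}$ with $i<i'$.

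For (b), Gaussian integration by parts gives $s=\mathbf E\nabla g(Y)$ and $C=-\mathbf E[Y\nabla g(Y)^\top]$. Along any line parallel to a vector $e$, the derivative $\langle e,\nabla g\rangle$ is nonincreasing. Its covariance with $\langle e,Y\rangle$ is therefore nonpositive, which shows $C\succeq0$.

Let $\psi(y)=g(y)-\langle\nabla g(y),y\rangle$. Concavity and Jensen's inequality give $\psi\ge g(0)\ge v$. Also $\mathbf E\,\psi(Y)=v+\mathrm{tr}\,C$.

Put $e=y_0/\Lambda$ and $\omega=1+\mathrm{clip}\langle e,Y\rangle/\ell$. Then $0\le\omega\le2$ and $\mathbf E\,\omega=1$, so

$$\mathbf E[\omega\,\psi(Y)]=v+\mathbf E[\omega(\psi(Y)-v)]\le v+2\,\mathrm{tr}\,C.$$

By (8) and (1), $\mathbf E[\omega\nabla g(Y)]$ is within $G2^{-\ell}\le1/M$ of $s-Ce/\ell$. Averaging the inequality $g(y)\le\psi(Y)+\langle\nabla g(Y),y\rangle$ with weight $\omega$ gives

$$g(y)\le v+2\,\mathrm{tr}\,C+\langle s-Ce/\ell,\,y\rangle+|y|/M.$$

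Replacing $\chi(g)$ by $\hat\chi$ changes the right side by at most

$$|\hat\chi-\chi(g)|\,(1+2\sqrt d+2|y|)\le2|\hat\chi-\chi(g)|\,(\Lambda+|y|).$$

Finally,

$$\mathrm{Tan}_{y_0}q_{\hat\chi}(y)=\hat v+2\,\mathrm{tr}\,\hat C+\langle\hat s-\hat Ce/\ell,\,y\rangle+\frac{y_0^\top\hat Cy_0}{2\ell\Lambda},$$

and the last term is nonnegative. ∎

### A.2 Proof of Lemma 4

Let $\iota=1/(8M)$ and $\hat g_j^\theta(y)=D_{\hat h}(a_j(y),p_\theta^{\otimes k})$. A challenger drawn from $p_\theta$ gains nothing against $p_\theta^{\otimes k}$. That is,

$$\sum_jw_j\,\mathbf E\big[\hat g_j^\theta(Y)\,(1+\sigma\,\mathrm{clip}\langle\theta_j,Y\rangle)\big]=0.$$

By (8) and (1), removing the clip changes the left side by at most $6G\Lambda2^{-\ell}\le\iota$. Hence any triples $(v_j,s_j,C_j)$ within $\iota$ of $\chi(\hat g_j^\theta)$ satisfy

$$\sum_jw_j\big(v_j+\sigma\langle s_j,\theta_j\rangle\big)\le3\iota. \tag{10}$$

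Such triples can be found by sampling. Indeed, $\chi(\hat g_j^\theta)$ is the mean of

$$\big(\hat h(a_j(Y),b_{-1})-\hat h(b)\big)\cdot(1,\ Y,\ I-YY^\top),\qquad b\sim p_\theta^{\otimes k}\text{ independent of }Y,$$

whose second moment is polynomially bounded.

We use the guarantee of projected online gradient ascent [20]. Against any $n$ linear rewards with gradients of norm at most $\Gamma$, on a convex set of diameter $R$, the step size $R/(\Gamma\sqrt n)$ gives average regret at most $R\Gamma/\sqrt n$.

Run this method on $\mathbb B^\ell$. At each iterate, estimate the triples and use the reward $\theta\mapsto\sigma\sum_jw_j\langle s_j,\theta_j\rangle$. Take $R=2\sqrt\ell$, $\Gamma=10G\Lambda$ and $n=\lceil(R\Gamma/\iota)^2\rceil$. By Chebyshev's inequality, polynomially many samples make all estimates $\iota$-accurate with probability at least $1-\varepsilon/J$. Assume this event.

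Let $P$ be the average of $p_\theta^{\otimes k}$ over the iterates, and let $(\bar v_j,\bar s_j,\bar C_j)$ be the averaged estimates. The regret bound and (10) give

$$\sum_jw_j(\bar v_j+\sigma|\bar s_j|)\le4\iota.$$

Return $\hat v_j=\bar v_j-4\iota$ and $\hat s_j=\bar s_j$. Let $\hat C_j$ be the Frobenius projection of $\bar C_j$ onto the positive semidefinite cone. Then (3) holds. If a sampling failure makes (3) false, return $p_0^{\otimes k}$ and zero triples instead, so that (3) always holds.

It remains to prove (4). Let $\hat g_j(y)=D_{\hat h}(a_j(y),P)$ and $\Delta=\|\hat h-h\|_{L^2(p_0^{\otimes k})}$. The law of $a_j(Y)$ is at most $p_0/w_j$. So Jensen's inequality and (2) give

$$\|\hat g_j(Y)-g_j(Y)\|_{L^2}\le\sqrt{2/w_j}\,\Delta+\sqrt2\,\Delta.$$

By Lemma 3(a), $|\chi(\hat g_j)-\chi(g_j)|\le4\Delta/\sqrt{w_j}$. Sampling and the shift of $\bar v_j$ add at most $5\iota\le1/M$. The projection cannot increase the error, because the matrix in $\chi(g_j)$ is positive semidefinite. ∎

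### A.3 Proof of Lemma 5

The stopping rule gives $|m|\le M/2+2\eta\le M$. Each $H_j$ is nondecreasing because $\hat C_j\succeq0$. By (3), one step increases $W$ by at most $20\sqrt d\,G\Lambda\eta=\sqrt d/N\le\sigma^2$. Thus $W\le2\sigma^2$ always.

**Within a stage.** Fix a moment in stage $i$. Let $(V_j,S_j,Q_j)$ be the sum of $\eta w_j\hat\chi_j$ over the steps of this stage so far. Then

$$U_j(a_j(y))=\alpha_j^i+V_j+2\,\mathrm{tr}\,Q_j+\langle S_j,y\rangle-y^\top\Big(I+\frac{Q_j}{2\ell\Lambda}\Big)y. \tag{11}$$

Write $W=W_1+W_2$ with $W_2=\sum_j\mathrm{tr}\,Q_j$. Then $\sum_j|S_j|\le W_1/\sigma\le2\sigma$, and (3) gives $\sum_jV_j\le-W_1$.

By (11), $\|c_j-c_j^i\|_{H_j^i}\le|S_j|/2\le1$ and $H_j\preceq2H_j^i$. Evaluating the updated quadratic at the previous center shows that one step lowers $\alpha_j$ by at most $30G\Lambda\eta\le1$. No stopping test fired before the latest step. Hence at all times, including the last, and for all $i'\le i$,

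$$\|c_j-c_j^{i'}\|_{H_j^{i'}}\le\frac\Lambda4+1\le\frac\Lambda2,\qquad\log\det H_j\le d\log(2\cdot4^\ell)\le2d\ell,\qquad\alpha_j\ge-\frac A{4\ell}-1. \tag{12}$$

**The potential.** Let $\Psi=\sum_j(\alpha_j-12\ell\Lambda\log\det H_j)$, which starts at $\ell$. By (11),

$$\sum_j(\alpha_j-\alpha_j^i)\le-W_1+2W_2+\frac{W_1^2}{4\sigma^2}\le-\frac{W_1}2+2W_2.$$

Since $\log(1+z)\ge z/2$ on $[0,1]$, the sum $\sum_j\log\det H_j$ has grown during the stage by at least $W_2/(4\ell\Lambda)$. Therefore $\Psi\le\Psi^i-W/2$. In particular $\Psi\le\ell$ always, and each completed stage lowers $\Psi$ by at least $\sigma^2/2$.

By (12), $12\ell\Lambda\sum_j\log\det H_j\le24d\ell^3\Lambda=3A/16$. Combining this with $\Psi\le\ell$ and the lower bounds in (12) for the other levels gives

$$\alpha_j\le\ell+\tfrac{3}{16}A+\tfrac14A+\ell\le A/2.$$

The same bounds give $\ell-\Psi\le A/2$. There are thus at most $A/\sigma^2+1\le N$ stages. By (1), each stage has at most $1+\log_2(M/\eta)\le\ell$ probes. ∎

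### A.4 Proof of Lemma 6

**Accumulated error.** Regard a seed step as a step with $P=p_0^{\otimes k}$ and $\hat\chi_j=0$. Let $\xi$ be the sum, over all steps so far, of $\eta w_j\big(2|\hat\chi_j-\chi(g_j)|+1/M\big)$.

The moment errors of the seed steps contribute at most $18G\Lambda\eta N\le1$. The terms $1/M$, here and in (4), contribute at most $3|m|/M\le3$.

Consider probe $\tau$, issued at index $n$ of some stage, and let $e_\tau^2$ be its term in $\mathrm{Err}_h$. The stage has already added mass $n\eta$. By (2), the probe therefore dominates $\frac{n\eta}{2M}p_0^{\otimes k}$. The steps that use its response have total mass $\lambda_\tau\le n\eta$. Hence

$$\lambda_\tau\,\|\hat h_\tau-h\|_{L^2(p_0^{\otimes k})}\le\sqrt{2M\lambda_\tau}\;e_\tau .$$

Now use (4), the Cauchy–Schwarz inequality, $\sum_\tau\lambda_\tau\le|m|$, and reliability:

$$\xi\le4+8\sqrt{2w_jM|m|\,\mathrm{Err}_h}\le16d\ell^2=\frac{\Lambda}{2048\,\ell}=:\bar\xi.$$

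**Summing the tangent planes.** Drop the subscript $j$ from $U,\alpha,c,H$, and let $U^0(a)=1-|a|^2$. By Lemma 5, for every stage $i$ so far and every $a$,

$$\|a-c^i\|_{H^i}\le\|a-c\|_H+\Lambda/2.$$

So any $z$ with $\|z-c\|_H\le\Lambda/2$ has local norm at most $\Lambda$ in every stage. In particular $|z|\le\Lambda$. Apply Lemma 3(b) to each step, with tangent point $z$, and sum. For all $a\in\mathbb R^d$,

$$w_jD_h(a,m)\le\mathrm{Tan}_zU(a)-\mathrm{Tan}_zU^0(a)+\bar\xi\big(\tfrac32\Lambda+\|a-c\|_H\big). \tag{13}$$

**Proof of (5) and (6).** For $a\in\mathbb B$ we have $\mathrm{Tan}_zU^0(a)\ge U^0(a)\ge0$. Take $z$ at $H$-distance $\zeta\le\Lambda/2$ from $c$ on the ray toward $a$, or on any ray if $a=c$. Since $\frac32\Lambda\bar\xi=3A/(16\ell)$, (13) gives

$$w_jD_h(a,m)\le\alpha+\zeta^2+\frac{3A}{16\ell}-(2\zeta-\bar\xi)\|a-c\|_H.$$

The choice $\zeta=\bar\xi/2$ has $\zeta^2\le A/(16\ell)$ and gives (5). The choice $\zeta=\Lambda/16$ has $\zeta^2=A$ and $2\zeta-\bar\xi\ge\Lambda/9$. Together with $\alpha\le A$, it gives (6).

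**The bound on $H$.** For a unit vector $e$, take $z=c+\frac\Lambda2e/\|e\|_H$ and $a=\lambda e$ in (13). Divide by $\lambda$ and let $\lambda\to\infty$. The left side of (13) is $GM$-Lipschitz in $a$, so

$$-GM\le-\Lambda\|e\|_H+2\Lambda+\bar\xi\|e\|_H.$$

Thus $\|e\|_H\le2GM/\Lambda+4\le2^\ell$. ∎

### A.5 Proof of Theorem 2

The number of probes is bounded in Lemma 5. The running time is polynomial because there are at most $M/\eta$ steps and $J$ calls to `Local-Solver`.

**Extension.** Every point of $\mathcal K'$ is the center of a ball of radius $\varepsilon r$ inside $\mathcal K$. So $u$ is $G_0$-Lipschitz in its first argument on $\mathcal K'$, where $G_0=1/(\varepsilon r)\le G/4$. Define

$$\bar u(b)=\max_{a\in\mathcal K'}\big[u(a,\Pi b_{-1})-G_0|a-b_1|\big],\qquad h(b)=\bar u(b)-\tfrac G2\varphi(b_1).$$

The function $\bar u$ is concave and $G_0$-Lipschitz in $b_1$, and equals $u(\Pi b)$ when $b_1\in\mathcal K'$. Hence $h$ is admissible and

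$$|\bar u(b)-u(\Pi b)|\le G_0\,\varphi(b_1). \tag{14}$$

Let $\tilde\mu$ be an unprojected probe or the unprojected output, and let $\mu$ be its projection. By (14), for $a\in\mathcal K'$,

$$D_h(a,\tilde\mu)\ge D_u(a,\mu)+\frac G4\int\varphi(b_1)\,d\tilde\mu.$$

Concavity gives $u((1-\varepsilon)a,\cdot)\ge u(a,\cdot)-\varepsilon$ for $a\in\mathcal K$, and $D_u(a,\mu)\ge-1$ always. Therefore

$$\mathrm{gap}_u(\mu)\le\mathrm{Gap}_h(\tilde\mu)+\varepsilon,\qquad\frac G4\int\varphi(b_1)\,d\tilde\mu\le\mathrm{Gap}_h(\tilde\mu)+1. \tag{15}$$

**Comparing the errors.** We show by induction on $\tau$ that

$$\int(\hat h_\tau-h)^2\,d\tilde\mu_\tau\le2\int(\hat u_\tau-u)^2\,d\mu_\tau+\frac{\varepsilon^2}{BJ}. \tag{16}$$

If (16) holds for the earlier probes, then $\mathrm{Err}_h\le3J$ when probe $\tau$ is issued. Lemma 7 gives $\mathrm{Gap}_h(\tilde\mu_\tau)+1\le8BJ/\varepsilon$. By (15), $\int\varphi\,d\tilde\mu_\tau\le32BJ/(\varepsilon G)$. Since $\varphi(b_1)\le|b_1|$, the Cauchy–Schwarz inequality and (9) give

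$$\Big(\int\varphi^2\,d\tilde\mu_\tau\Big)^2\le\int\varphi\,d\tilde\mu_\tau\int\varphi^3\,d\tilde\mu_\tau\le\frac{512\,BJ\Lambda^3}{\varepsilon G}=\Big(\frac{\varepsilon^4r^2}{2BJ}\Big)^2.$$

By (14), $(\hat h_\tau-h)^2(b)\le2(\hat u_\tau-u)^2(\Pi b)+2G_0^2\varphi(b_1)^2$. Integrating proves (16).

Summing (16) gives $\mathrm{Err}_h\le2\,\mathrm{Err}_u+\varepsilon^2/B$. Lemma 7 and (15) now give $\mathrm{gap}_u(\mu)\le11\varepsilon+4B\,\mathrm{Err}_u/\varepsilon$. ∎

## B Appendix for Section 6

Every gap is at most one. So, in expectation over the internal randomness, Theorem 2 gives for each probe and for the output

$$\mathbf E\,\mathrm{gap}_u\le12\varepsilon+4B\,\mathbf E[\mathrm{Err}_u]/\varepsilon. \tag{17}$$

By convexity, (17) also bounds the gap of the measure averaged over that randomness.

### B.1 Proof of Theorem 8

Every phase that starts has $2^i\le2T$. Hence $\varepsilon_i\ge1/T$, and (1) holds.

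Given the past, the observations of an epoch are i.i.d. under a fixed exchangeable policy. There are at most $T$ oracle calls. So with probability at least $1-\delta$, all of them meet the bound of Assumption 2. Fix regressors for which this holds.

Consider a run in phase $i$ on an independent context $x\sim\mathcal D$ with fresh randomness. Its $\tau$-th probe depends only on $x$, that randomness, and $\hat u_{i,1},\dots,\hat u_{i,\tau-1}$. It therefore has the same law as the probe used in epoch $\tau$. The policy of that epoch dominates the average of this probe over the randomness. So for each completed epoch,

$$\mathbf E\int\big(\hat u_{i,\tau}(x,b)-u^\star(x,b)\big)^2\,d\mu_\tau(b)\le\mathcal E_i.$$

Thus $\mathbf E[\mathrm{Err}_{u^\star(x,\cdot)}]\le J\mathcal E_i$. If $\varepsilon_i=\sqrt{BJ\mathcal E_i}$, then (17) bounds the expected gap of each probe of phase $i$, and of $\pi^{(i)}$, by $16\sqrt{BJ\mathcal E_i}$. Otherwise this number exceeds one and the bound is trivial.

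By subadditivity, a round of phase $i\ge2$ has expected gap at most

$$16\sqrt{BJ\mathcal E_i}+16\sqrt{BJ\mathcal E_{i-1}}\le32\sqrt{BJ\mathcal E_{i-1}}.$$

A round $t>2J$ lies in a phase $i\ge2$ with $t\le J2^{i+1}$. Hence $2^{i-1}\ge\lceil t/(4J)\rceil$, which proves the stated bound.

There are $O(\log T)$ phases, each with $J$ oracle calls. Each round needs at most two runs of `Hedged-Newton`. ∎

### B.2 Proof of Theorem 10

We follow the estimation-to-decisions argument of [6], with Theorem 2 supplying the exploration distribution. Let $\varepsilon=\sqrt{BJ\mathcal E_{\rm on}/T}\ge1/T$. If $\varepsilon>1/2$, the claim is trivial.

In round $t$, run `Hedged-Newton` and answer every probe with $\hat u_t(x_t,\cdot)$. Let $\mu_1,\dots,\mu_J$ be the probes, padded with zeros, and let $\pi$ be the output. Draw the slate from

$$\frac1J\sum_{\tau=1}^J\big[\mu_\tau+(1-|\mu_\tau|)\,\pi\big],$$

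and let $\pi_t(x_t)$ be the resulting law. Let $\beta_t$ be the $t$-th summand in Assumption 3. Then $\mathbf E[\mathrm{Err}_{u^\star(x_t,\cdot)}]\le J\beta_t$. By (17) and subadditivity, the gap in round $t$ is at most $24\varepsilon+8BJ\beta_t/\varepsilon$. Summing over $t$ gives

$$24\varepsilon T+8BJ\mathcal E_{\rm on}/\varepsilon=32\sqrt{BJ\,T\mathcal E_{\rm on}}.\qquad∎$$
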